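# UNBALANCING OPTIMAL LARGE DEVIATIONS IN RANKING AND SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many ranking and selection procedures learn the rate-optimal static allocation by equalizing estimated pairwise error exponents. We ask whether equalizing them is the best way to learn it, and show that it is not. For exponential-family outputs, the exponent of the allocation produced by the BOLD algorithm falls short of the optimum by an amount of order $n^{-1/2}$, whose limit law we identify. The smallest constant achievable by any adaptive procedure is the value of an optimal transport problem. We attain it with a tuning-free modification of BOLD that deliberately keeps the estimated exponents apart. The improvement is strict for almost every instance with three or more alternatives, and it can be arbitrarily large.

## 1 INTRODUCTION

In ranking and selection, a simulation budget is divided among finitely many alternatives in order to find the one with the largest mean. Glynn and Juneja (2004) computed the exponential decay rate of the error probability under any static allocation. They characterized the allocation that maximizes this rate by a set of balance equations, which require all pairwise error exponents to be equal.

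The equations involve the unknown means, so their solution must be learned. The Balancing Optimal Large Deviations (BOLD) algorithm of Chen and Ryzhov (2019, 2023) evaluates them at the current estimates and samples whichever alternative lags behind. It converges almost surely and needs no tuning. Related rules appear in Gao et al. (2017) and Shin et al. (2018), and top-two methods (Russo 2020; Qin and You 2023) pursue analogous equations. For a fixed-confidence counterpart of BOLD with forced exploration $n^a$, $a<1$, Bandyopadhyay et al. (2024) bound the allocation error by $O(n^{-3a/8})$. A separate line of work shows that a procedure that learns the optimal allocation need not inherit its error exponent (Wu and Zhou 2018; Li and Wan 2026).

We ask a different question. *Granted that the goal is to solve the Glynn–Juneja program, should one balance the estimated equations?* We judge a procedure by the optimality gap of its allocation in that program. To our knowledge, neither the leading term of this gap nor a lower bound on it was previously known.

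The answer is no. If the estimated exponents are equal, estimation error decides which true exponent is smallest. The bottleneck is then often a clearly inferior alternative, whose exponent could have been raised with very few samples. It pays to give such alternatives a reserve of order $\sqrt n$. We prove three results that make this precise.

- We find the limit law of BOLD's gap (Theorem 4). Solving the estimated equations exactly gives the same law.
- We give a lower bound for all adaptive procedures (Theorem 5) and an algorithm, BOLDER, that attains it (Theorems 3 and 4). BOLDER has no tunable parameters and adds $O(M)$ work per step for $M$ alternatives.
- We show that BOLD misses the bound on almost every instance, by a factor that is unbounded even when $M=3$ (Theorem 6).

Several ingredients have precedents. Plug-in rules are known to be improvable in nonsmooth statistical problems (Song 2014; Christensen et al. 2023). Antos et al. (2010) obtained relative losses of order $n^{-1/2}$, up to logarithms, for a min-max allocation problem in estimation. The reserves are dual variables of a semi-discrete transport problem (Aurenhammer et al. 1998), and their update is a rescaled form of the stochastic gradient method of Genevay et al. (2016).

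## 2 PROBLEM BACKGROUND

Let there be $M\ge3$ alternatives with independent outputs. Those of alternative $x$ are i.i.d. with mean $\mu_x$ and come from a known one-parameter natural exponential family, which may depend on $x$. Each family is indexed by its mean in a common open interval $\Theta$, on which its variance function $V_x$ is positive and real analytic. Examples are normal outputs with known variances and Bernoulli, Poisson or exponential outputs. The rate function satisfies
$$I_x(u;\theta)=\int_\theta^u\frac{u-s}{V_x(s)}\,ds,\qquad \partial_\theta I_x(u;\theta)=\frac{\theta-u}{V_x(\theta)}.\tag{1}$$

As in Chen and Ryzhov (2019), the means are distinct. The best alternative is $x^*$, written $*$ in subscripts, and $S$ is the set of the others. Let $U=\{\nu\in\Theta^M:\nu_*>\nu_x\text{ for all }x\in S\}$. For $\nu\in U$, a vector $\alpha$ of proportions has error exponent $\Gamma(\alpha;\nu)=\min_{x\in S}\Gamma_x(\alpha;\nu)$, where
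$$\Gamma_x(\alpha;\nu)=\min_{u\in[\nu_x,\nu_*]}\ \alpha_*I_*(u;\nu_*)+\alpha_xI_x(u;\nu_x).\tag{2}$$
Let $u_x$ be the minimizer in (2). Glynn and Juneja (2004) showed that any maximizer $\alpha^*(\nu)$ of $\Gamma(\cdot;\nu)$ is positive and satisfies two conditions.

- Total balance:
$$\sum_{x\in S}\frac{I_*(u_x;\nu_*)}{I_x(u_x;\nu_x)}=1.\tag{3}$$
- Individual balance:
$$\Gamma_x(\alpha;\nu)=\Gamma_z(\alpha;\nu),\qquad x,z\in S.\tag{4}$$

Write $\Gamma^*(\nu)$ for the optimal value and $u_x^*$ for $u_x$ at the optimum. The argument $\nu$ is dropped when it equals $\mu$.

Suppose a procedure gives $N_x^n$ of its first $n$ samples to $x$, and let $\alpha^n=N^n/n$. We study the gap
$$G(\alpha^n;\mu)=\Gamma^*(\mu)-\Gamma(\alpha^n;\mu).$$
An oracle could reach the same total exponent $n\Gamma(\alpha^n;\mu)$ with $nG/\Gamma^*$ fewer samples.

The estimate $\theta_x^n$ is the sample mean of $x$. If this can leave $\Theta$, we use any function of the $k$ outputs of $x$ that stays in $\Theta$ and is almost surely within $O(1/k)$ of their mean. For Bernoulli or Poisson outputs, one pseudo-observation in $\Theta$ suffices. The *leader* $x^{*,n}$ maximizes $\theta_x^n$, with ties resolved in favor of the smallest sample size.

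## 3 UNBALANCING OPTIMAL LARGE DEVIATIONS

We first describe the target informally. For $v\in\mathbb R^S$, let $\operatorname{sp}(v)=\max_xv_x-\min_xv_x$, and define
$$w_x(\nu)=\frac{\Gamma^*(\nu)}{I_x(u_x^*;\nu_x)},\qquad \ell_\nu(v)=\sum_{x\in S}w_x(\nu)\big(v_x-\min_zv_z\big).$$
The $w_x$ are the Lagrange multipliers of the static program, and they sum to one. Each is proportional to the number of samples of $x$ needed to raise its exponent by one unit. Thus $\ell$ prices the effort spent on exponents above the smallest one. By Lemma 1 below, it equals the gap to first order.

The estimation errors in the pairwise exponents, multiplied by $\sqrt n$, will converge in law to
$$Z_x=\sum_{y\in\{x^*,x\}}\sqrt{\frac{\alpha_y^*}{V_y(\mu_y)}}\,(\mu_y-u_x^*)\,\xi_y,\qquad x\in S,\tag{5}$$
where the $\xi_y$ are independent standard normals. If the estimated exponents are offset by $b/\sqrt n$, the scaled gap should therefore behave like $\ell(b+Z)$. Define
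$$L(b)=\mathbb E\,\ell(b+Z),\qquad \kappa_0=L(0)=\mathbb E\max_xZ_x,\qquad \kappa^*=\min_bL(b).$$

Let $p_x(b)$ be the probability that $x$ minimizes $b_x+Z_x$. We will see that the best offset solves $p(b)=w$. In words, *each alternative should be the bottleneck with probability equal to its multiplier*. This is a multivariate form of the newsvendor's critical fractile.

The equation $p(b)=w$ can be learned without being solved. Suppose the largest estimate is unique. For $x\ne x^{*,n}$, let $\Gamma_x^n$ and $u_x^n$ be the value and minimizer of (2) with $(x^*,\alpha,\nu)$ replaced by $(x^{*,n},N^n,\theta^n)$. Let $\Delta^n$ be the corresponding left side of (3). With fresh standard normals $\xi_y^n$, simulate an estimation error
$$Y_x^n=\sum_{y\in\{x^{*,n},x\}}\sqrt{\frac{N_y^n}{V_y(\theta_y^n)}}\,(\theta_y^n-u_x^n)\,\xi_y^n.\tag{6}$$
Figure 1 states BOLD with Estimated Reserves (BOLDER), which keeps a reserve $B_x^n$ for each non-leader. Deleting Step 3, so that $B^n\equiv0$, gives BOLD.

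---

**Step 0:** Sample each alternative once. Set $n=M$ and $B^n=0$.

**Step 1:** If the largest estimate is tied, set $x^n=x^{*,n}$ and $B^{n+1}=B^n$, and go to Step 4.

**Step 2:** If $\Delta^n>1$, set $x^n=x^{*,n}$. Otherwise choose the *challenger*
$$x^n=\arg\min_{x\ne x^{*,n}}\big(\Gamma_x^n-B_x^n\big).\tag{7}$$

**Step 3:** Let $J=J^n=\arg\min_{x\ne x^{*,n}}(B_x^n+Y_x^n)$. Obtain $B^{n+1}$ from $B^n$ by adding $I_J(u_J^n;\theta_J^n)$ to coordinate $J$.

**Step 4:** Sample $x^n$ and update the estimates. If the leader changes, reset $B^{n+1}=0$. Increase $n$ by one and go to Step 1.

Figure 1: The BOLDER algorithm.

---

Only differences between reserves matter. The increment of $B_x^n$ is asymptotically $\Gamma^*/w_x$, so the reserves keep pace with each other only if $J^n=x$ with frequency $w_x$. This is why neither $w$ nor a step size appears in the algorithm.

For normal outputs with variances $\lambda_x^2$, write $y=x^{*,n}$ and $g_x=(\theta_y^n-\theta_x^n)/(\lambda_y^2/N_y^n+\lambda_x^2/N_x^n)$. Step 3 then uses
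$$Y_x^n=g_x\Big(\frac{\lambda_y\xi_y^n}{\sqrt{N_y^n}}-\frac{\lambda_x\xi_x^n}{\sqrt{N_x^n}}\Big),\qquad I_x(u_x^n;\theta_x^n)=\frac12\Big(\frac{g_x\lambda_x}{N_x^n}\Big)^2.$$

## 4 THEORETICAL ANALYSIS

The gap measures the quality of the allocation that has been learned. It does not describe the adaptive procedure's own probability of incorrect selection, for which see Li and Wan (2026). Also, $\kappa_0$ and $\kappa^*$ are means of limit laws, and we do not claim convergence of untruncated expectations. The lower bound is proved for truncated losses, so it is directly comparable.

We begin with the static problem. Suppose every $V_x$ lies in $[\underline v,\bar v]$ on an interval containing $\theta_x\ne\theta_y$, where $\underline v>0$. Let $u$ minimize $a_yI_y(u;\theta_y)+a_xI_x(u;\theta_x)$, with $a_x,a_y>0$. By (1), $I_x(u;\theta)\asymp(u-\theta)^2$, and the first-order condition gives $a_y|\theta_y-u|\asymp a_x|u-\theta_x|$. Hence
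$$\frac{I_y(u;\theta_y)}{I_x(u;\theta_x)}\asymp\Big(\frac{a_x}{a_y}\Big)^2,\qquad a_yI_y(u;\theta_y)+a_xI_x(u;\theta_x)\asymp\min(a_x,a_y)(\theta_y-\theta_x)^2.\tag{8}$$
Here $\asymp$ means equality up to positive factors depending only on $\underline v$ and $\bar v$.

The point $u_x$ depends on $\alpha$ only through $r_x=\alpha_x/\alpha_*$. Write $\Gamma_x(\alpha;\nu)=\alpha_*f_x(r_x;\nu)$, and let $\rho_x(r_x;\nu)$ be the $x$th term of (3). The implicit function theorem, applied to the first-order condition, shows that $u_x$ is analytic with $\partial_ru_x<0$. Thus $f_x$ and $\rho_x$ are analytic, and
$$\partial_rf_x=I_x(u_x;\nu_x)>0,\qquad\partial_r\rho_x>0.\tag{9}$$

**Lemma 1** The maximizer $\alpha^*(\nu)$ is unique and analytic on $U$, and $\sum_xw_x(\nu)=1$. Moreover,
$$G(\alpha;\nu)=\ell_\nu\big((\Gamma_x(\alpha;\nu))_{x\in S}\big)+R(\alpha;\nu),$$
where $R\ge0$ and, for fixed $\nu$, $R(\alpha;\nu)=O(|\alpha-\alpha^*(\nu)|^2)$.

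*Proof.* Conditions (3)–(4) say that $\sum_x\rho_x(r_x)=1$ and $f_x(r_x)=a$ for a common value $a$. By (9), this system in $(r,a)$ has at most one solution, and its Jacobian is nonsingular. This gives uniqueness and analyticity.

Use $u_x^*$ as a trial point in (2). By (3),
$$\sum_xw_x\Gamma_x(\alpha;\nu)\le\Gamma^*(\nu)\sum_{x\in S}\Big(\alpha_*\frac{I_*(u_x^*;\nu_*)}{I_x(u_x^*;\nu_x)}+\alpha_x\Big)=\Gamma^*(\nu).$$
Equality holds at $\alpha^*(\nu)$, so $\sum_xw_x=1$. The decomposition follows with $R=\Gamma^*(\nu)-\sum_xw_x\Gamma_x(\alpha;\nu)$. This function is nonnegative on the simplex and smooth near the interior point $\alpha^*(\nu)$, where it vanishes. The quadratic bound follows. ∎

**Lemma 2** The function $L$ is convex, with $\nabla L(b)=w-p(b)$. It has a minimizer $b^*$, unique up to adding a constant to all coordinates. Furthermore,
$$0<\kappa^*=\max\{\mathbb EZ_J:\ P(J=x)=w_x\text{ for all }x\in S\},\tag{10}$$
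where the maximum is over all couplings of $J$ with $Z$.

*Proof.* Each $Z_x$ contains its own $\xi_x$ with a nonzero coefficient, so $Z$ has a positive density on $\mathbb R^S$. In particular, $L>0$. Convexity and the gradient follow from $L(b)=w\cdot b-\mathbb E\min_x(b_x+Z_x)$. Adding a constant to $b$ leaves $L$ unchanged, and Jensen's inequality gives $L(b)\ge\ell(b)\ge\operatorname{sp}(b)\min_xw_x$. So a minimizer exists.

If $b-b'$ is not constant, then with positive probability $b+Z$ and $b'+Z$ have different unique minimizing coordinates. Convexity is therefore strict between $b$ and $b'$, which proves uniqueness.

Any $J$ with law $w$ satisfies $\mathbb E\min_x(b_x^*+Z_x)\le w\cdot b^*+\mathbb EZ_J$, that is, $-\mathbb EZ_J\le\kappa^*$. Equality holds for the minimizing coordinate of $b^*+Z$, whose law is $p(b^*)=w$. Since $-Z$ has the law of $Z$, (10) follows. ∎

We now analyze both algorithms together. Regard the outputs of each alternative as a sequence drawn in advance, and put $\varepsilon_n=\sqrt{\log n/n}$. The following hold almost surely.

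- **(P1)** All estimates lie in a compact subinterval of $\Theta$. The estimate from $k$ outputs has error $O(\varepsilon_k)$.
- **(P2)** $\max_{t\le n}|\xi^t|=O(\sqrt{\log n})$.
- **(P3)** For each $c>0$, the estimates from $k$ and $k+j$ outputs differ by $O(n^{-2/3})$, uniformly over $cn\le k\le n$ and $j\le n^{3/5}$.

The first two are standard. For (P3), Bernstein's inequality shows that a centered sum of at most $n^{3/5}$ outputs exceeds $n^{1/3}$ in absolute value with probability at most $2\exp(-c'n^{1/15})$. A union bound over $k,j$, the Borel–Cantelli lemma and (P1) give the claim.

Through Theorem 4, the positive constants $c,C$ may depend on the instance and the sample path, and may change between occurrences.

When reserve $J$ is increased at time $t$, we have $B_J^t\le\min_xB_x^t+2\max_x|Y_x^t|$. The increment is bounded by (P1), and the smallest reserve never decreases between resets. By (P1) and (P2),
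$$\operatorname{sp}(B^n)=O(n\varepsilon_n).\tag{11}$$

The first step is to show that the reserves cannot starve an alternative. For BOLD, this conclusion is due to Chen and Ryzhov (2019, 2023).

**Theorem 1** Under BOLD or BOLDER, $\liminf_nN_x^n/n>0$ almost surely for every $x$.

*Proof.* If $\Delta^n>1$, then by (8) the leader's count is at most $C$ times some other count. If $\Delta^n\le1$, every count is at most $C$ times the leader's. In Step 1, the sampled alternative has no more samples than another one. So the count of the sampled alternative is always at most $C$ times some other count. Apply this at the latest sample of the most-sampled alternative. It follows that, for all large $n$, at least two alternatives have $cn$ or more samples.

Let $A$ be the set of alternatives sampled infinitely often, and let $y$ have the largest mean in $A$. For large $n$, choose $x\ne y$ with $N_x^n\ge cn$. Then $x\in A$. Let $t<n$ be the last time $x$ was sampled. Since $t\ge cn-1$, the difference $\theta_y^t-\theta_x^t$ is bounded below by a positive constant, so $x$ was sampled as a challenger.

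The leader at time $t$ had at least $N_x^t/C$ samples. It therefore belongs to $A$ and must be $y$, so $N_y^n\ge cn$. For any $z\ne y$, (7), (8) and (11) give
$$cn\le\Gamma_x^t\le\Gamma_z^t+\operatorname{sp}(B^t)\le CN_z^n+o(n).\qquad∎$$

Thus $x^*$ is eventually the unique leader, and the resets stop. The ratios $r_x^n=N_x^n/N_*^n$ stay in a compact subinterval of $(0,\infty)$ and move by $O(1/n)$ per step. Let $t_x=t_x(n)$ be the last time before $n$ at which $x$ was sampled, and note that $t_x\ge cn$. The next lemma shows that the decisions at these $M$ times control all the balance equations.

**Lemma 3** Let $\nu^n\to\mu$, $d^n\in\mathbb R^S$ and $\delta_n\ge1/n$. Suppose that, for large $n$ and each $t\in\{t_1,\dots,t_M\}$,
$$|\theta^t-\nu^n|\le\delta_n,\qquad\operatorname{sp}(B^t/N_*^t-d^n)\le\delta_n.$$
Then
$$\sum_{x\in S}\rho_x(r_x^n;\nu^n)=1+O(\delta_n),\qquad\operatorname{sp}\big((f_x(r_x^n;\nu^n)-d_x^n)_{x\in S}\big)=O(\delta_n).$$

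*Proof.* Write $h_x=f_x(\cdot;\nu^n)-d_x^n$ and $\rho(r)=\sum_x\rho_x(r_x;\nu^n)$. On the relevant compact set, $f_x$ and $\rho_x$ are Lipschitz in the means, and their derivatives in $r$ lie in $[c,C]$.

At time $t_*$ we had $\Delta^{t_*}>1$. That sample changed the ratios by $O(1/n)$, and they have not decreased since. Hence
$$\rho(r^n)\ge1-C\delta_n.\tag{12}$$

Now let $x$ maximize $h_x(r_x^n)$. Put $t=t_x$ and $s_z=h_x(r_x^n)-h_z(r_z^n)\ge0$. We have $r_x^n\le r_x^t+C/n$, and $x$ was chosen by (7) at time $t$. So, for every $z\in S$,
$$h_z(r_z^t)\ge h_x(r_x^t)-C\delta_n\ge h_z(r_z^n)+s_z-C\delta_n.$$
By Cauchy's mean value theorem, $\rho_z(r_z^t;\nu^n)-\rho_z(r_z^n;\nu^n)\ge cs_z-C\delta_n$. Summing over $z$ and using $\Delta^t\le1$ gives
$$1+C\delta_n\ge\rho(r^t)\ge\rho(r^n)+c\sum_zs_z-C\delta_n.$$
Together with (12), this proves both claims. ∎

We apply the lemma twice. The first application gives a rate for the allocation.

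**Theorem 2** Under BOLD or BOLDER, almost surely, $\alpha^n-\alpha^*=O(\varepsilon_n)$ and $n-t_x(n)=O(n\varepsilon_n)$ for every $x$.

*Proof.* By (P1) and (11), Lemma 3 applies with $\nu^n=\mu$, $d^n=0$ and $\delta_n=C\varepsilon_n$. Let $r^*$ be the optimal ratios. By (4), there is a number $a_n$ such that $f_x(r_x^n;\mu)-f_x(r_x^*;\mu)=a_n+O(\varepsilon_n)$ for all $x\in S$. Consequently,
$$\rho_x(r_x^n;\mu)-\rho_x(r_x^*;\mu)=\gamma_x^n\,(a_n+O(\varepsilon_n)),\qquad\gamma_x^n\in[c,C].$$
The left sides sum to $O(\varepsilon_n)$, by Lemma 3 and (3). Thus $a_n=O(\varepsilon_n)$, and so $r^n-r^*=O(\varepsilon_n)$. The second claim follows from $1=N_x^n-N_x^{t_x}=\alpha_x^*(n-t_x)+O(n\varepsilon_n)$. ∎

Next, we show that Step 3 finds the optimal offset.

**Theorem 3** Under BOLDER, $\operatorname{sp}(B^n/\sqrt n-b^*)\to0$ almost surely.

*Proof.* Let $\langle a,b\rangle=\sum_xw_x(a_x-w\cdot a)(b_x-w\cdot b)$. The associated seminorm $\|\cdot\|$ is equivalent to $\operatorname{sp}$. When $x^*$ is the unique leader, put $X^n=B^n-\sqrt n\,b^*$. If also $\|X^n\|>0$, put $v^n=X^n/\|X^n\|$ and
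$$A_n=\Big\langle v^n,\frac{\Gamma^*}{w_{J^n}}e_{J^n}\Big\rangle=\Gamma^*\big(v_{J^n}^n-w\cdot v^n\big),$$
where $e_x$ is a coordinate vector. In all other cases put $A_n=0$.

Let $\mathscr F^n$ be the history before $\xi^n$ is drawn. The martingale differences $m_n=A_n-\mathbb E(A_n\mid\mathscr F^n)$ are bounded by a deterministic constant. By Azuma's inequality and the Borel–Cantelli lemma, almost surely,
$$\Big|\sum_{t=s}^{n-1}m_t\Big|\le C\sqrt{(n-s)\log n}\qquad\text{for all large }n\text{ and all }s\le n.\tag{13}$$

By Theorem 2, $X^{n+1}-X^n=(\Gamma^*/w_{J^n})e_{J^n}+o(1)$, which is bounded. Fix $\eta>0$, and consider times at which $\|X^n\|\ge\eta\sqrt n$. The inequality $\|X+a\|\le\|X\|+\langle X,a\rangle/\|X\|+\|a\|^2/(2\|X\|)$ gives
$$\|X^{n+1}\|\le\|X^n\|+A_n+o(1).$$

Given $\mathscr F^n$, the vector $Y^n/\sqrt n$ is centered normal. Its covariance converges to the nonsingular covariance of $Z$, so its law converges in total variation. The conditional law of $J^n$ is therefore $p(B^n/\sqrt n)+o(1)$. By Lemma 2,
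$$\mathbb E(A_n\mid\mathscr F^n)=-\Gamma^*\,v^n\cdot\nabla L\Big(b^*+\frac{\|X^n\|}{\sqrt n}v^n\Big)+o(1).$$
By convexity, this directional derivative of $L$ is at least $\big(L(b^*+\eta v^n)-L(b^*)\big)/\eta$. That quantity is bounded away from zero, because modulo constants $b^*$ is unique and the unit sphere is compact. Hence there are $\gamma>0$ and $n_0$ such that
$$\|X^{t+1}\|\le\|X^t\|-\gamma+m_t\qquad\text{whenever }t\ge n_0\text{ and }\|X^t\|\ge\eta\sqrt t.$$

For large $n$, let $s$ be the smallest integer in $[n_0,n]$ such that $\|X^t\|\ge\eta\sqrt t$ for all $s\le t<n$. Then $\|X^s\|\le\eta\sqrt n+O(1)$. By (13),
$$\|X^n\|\le\|X^s\|-\gamma(n-s)+C\sqrt{(n-s)\log n}\le\eta\sqrt n+O(\log n).$$
Since $\eta$ was arbitrary, the theorem follows. ∎

The second application of Lemma 3 gives the limit law of the gap.

**Theorem 4** Let $b=0$ for BOLD and $b=b^*$ for BOLDER. Almost surely,
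$$\Delta^n=1+o(n^{-1/2}),\qquad\Gamma_x^n-\Gamma_z^n=\sqrt n\,(b_x-b_z)+o(\sqrt n),\quad x,z\in S.\tag{14}$$
Moreover, $\sqrt n\,G(\alpha^n;\mu)$ converges in law to $\ell(b+Z)$. The limit has mean $\kappa_0$ under BOLD and $\kappa^*$ under BOLDER.

*Proof.* By Theorem 2 and (P3), $t_x/n\to1$ and $\theta^{t_x}-\theta^n=O(n^{-2/3})$. Using Theorem 3 for BOLDER, we may apply Lemma 3 with $\nu^n=\theta^n$, $d^n=\sqrt n\,b/N_*^n$ and some $\delta_n=o(n^{-1/2})$. Since $\Gamma_x^n=N_*^nf_x(r_x^n;\theta^n)$, this gives (14).

Whenever $\alpha^n\to\alpha^*$ and $\theta^n\to\mu$, the envelope theorem and (1) give
$$\sqrt n\,\Gamma_x\big(\alpha^n;\theta^n+\tau/\sqrt n\big)=\sqrt n\,\Gamma_x(\alpha^n;\theta^n)+(D\tau)_x+o(1),\tag{15}$$
uniformly for bounded $\tau\in\mathbb R^M$, where
$$(D\tau)_x=\sum_{y\in\{x^*,x\}}\frac{\alpha_y^*(\mu_y-u_x^*)}{V_y(\mu_y)}\,\tau_y.$$
Let $\Sigma=\operatorname{diag}(V_y(\mu_y)/\alpha_y^*)$. If $\tau\sim\mathcal N(0,\Sigma)$, then $D\tau$ has the law of $Z$ in (5).

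Take $\tau^n=\sqrt n(\mu-\theta^n)$. By Kolmogorov's maximal inequality, replacing each $N_y^n$ by $\lfloor n\alpha_y^*\rfloor$ changes $\tau^n$ by $o_P(1)$. So $\tau^n$ converges in law to $\mathcal N(0,\Sigma)$. By (14), the vector with coordinates $\sqrt n\,\Gamma_x(\alpha^n;\theta^n)=\Gamma_x^n/\sqrt n$ equals $b+o(1)$ up to a common additive term, which does not affect $\ell$. The remainder in Lemma 1 is $O(\varepsilon_n^2)$ by Theorem 2. The limit law now follows from (15). ∎

The same argument applies, with $b=0$, to any procedure with $\theta^n\to\mu$ and $\alpha^n=\alpha^*(\theta^n)+o(n^{-1/2})$. Solving the estimated equations exactly thus gains nothing over BOLD at this order.

We now show that BOLDER cannot be improved upon.

**Theorem 5** For each $n$, let $\alpha^n$ be the allocation of an arbitrary adaptive procedure, which may be randomized and may know $n$ and $x^*$. For every compact box $Q\subset U$ with nonempty interior,
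$$\lim_{T\to\infty}\liminf_{n\to\infty}\int_Q\mathbb E_\mu\min\{\sqrt n\,G(\alpha^n;\mu),T\}\,d\mu\ \ge\ \int_Q\kappa^*(\mu)\,d\mu.\tag{16}$$
Also, for Lebesgue-almost every $\mu\in U$,
$$\lim_{T\to\infty}\limsup_{n\to\infty}\mathbb E_\mu\min\{\sqrt n\,G(\alpha^n;\mu),T\}\ \ge\ \kappa^*(\mu).\tag{17}$$
BOLDER attains equality in (16), and in (17) at every $\mu$ with distinct coordinates.

An exceptional set in (17) is unavoidable, since a static procedure may happen to use the correct $\alpha^*$.

*Proof.* We use the classical method of bounding the Bayes risk through a normal approximation to the posterior. Define
$$\kappa_T(\mu)=\inf_b\mathbb E\min\{\ell(b+Z),T\}\le\min\{\kappa^*(\mu),T\}.$$
First, $\kappa_T\uparrow\kappa^*$. To see this, choose $b^T$ within $1/T$ of the infimum, with smallest coordinate zero. Since $\ell(b+Z)\ge(\operatorname{sp}(b)-\operatorname{sp}(Z))\min_xw_x$ and $\kappa_T\le\kappa^*$, the $b^T$ stay bounded as $T\to\infty$. Fatou's lemma along a convergent subsequence gives the claim.

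Now draw $\mu$ uniformly from $Q$, and run all the procedures on common output sequences. Here $\theta^n$ denotes the plain sample means. Let $\pi_n$ be the posterior given the history of the $n$th procedure, and put
$$\mathcal R_n=\int\min\{\sqrt n\,G(\alpha^n;\nu),T\}\,\pi_n(d\nu).$$
We show that $\liminf_n\mathcal R_n\ge\kappa_T(\mu)$ on every path where $\mu$ is interior to $Q$ and the strong law holds. It suffices to consider a subsequence along which $\alpha^n$ has a limit $a$.

If some $a_y=0$, then (8) shows that $\Gamma(\alpha^n;\nu)\to0$ uniformly on $Q$. Since $\Gamma^*$ is bounded away from zero on $Q$, we get $\mathcal R_n\to T$.

Otherwise $\theta^n\to\mu$. Whatever the sampling rule, the posterior density of $\tau=\sqrt n(\nu-\theta^n)$ is proportional to
$$1_Q(\theta^n+\tau/\sqrt n)\prod_y\exp\big\{-N_y^nI_y(\theta_y^n;\theta_y^n+\tau_y/\sqrt n)\big\}.$$
By (1), this converges pointwise to $\prod_y\exp\{-a_y\tau_y^2/(2V_y(\mu_y))\}$ and is dominated by $e^{-c|\tau|^2}$. So the posterior law of $\tau$ converges in total variation to the corresponding normal law. If $a\ne\alpha^*(\mu)$, then $G(a;\mu)>0$, and continuity of $G$ again gives $\mathcal R_n\to T$.

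If $a=\alpha^*(\mu)$, the limiting law of $\tau$ is $\mathcal N(0,\Sigma)$. Put $b_x^n=\sqrt n\,\Gamma_x(\alpha^n;\theta^n)$. Lemma 1, continuity of $w$ and (15) give
$$\sqrt n\,G(\alpha^n;\theta^n+\tau/\sqrt n)\ge(1-o(1))\,\ell_\mu(b^n+D\tau)-o(1),$$
uniformly for bounded $\tau$. As $b^n$ does not depend on $\tau$, we conclude that $\liminf_n\mathcal R_n\ge\kappa_T(\mu)$.

The expectation of $\mathcal R_n$ is the Bayes risk, so Fatou's lemma yields
$$\liminf_n\int_Q\mathbb E_\mu\min\{\sqrt n\,G,T\}\,d\mu\ge\int_Q\kappa_T(\mu)\,d\mu.$$
Letting $T\to\infty$ proves (16). By the reverse Fatou lemma, the bounded function $\limsup_n\mathbb E_\mu\min\{\sqrt n\,G,T\}-\kappa_T(\mu)$ has a nonnegative integral over every box. It is therefore nonnegative almost everywhere, and letting $T\to\infty$ through the integers proves (17). The claims about BOLDER follow from Theorem 4 by bounded and monotone convergence. ∎

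It remains to measure what exact balancing loses. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $H(w)=-\sum_xw_x\log w_x$.

**Theorem 6**

(a) If $M=3$, then $\kappa_0/\kappa^*=\exp(z^2/2)$, where $z=\Phi^{-1}(w_x)$ for either $x\in S$.

(b) Suppose every $V_x$ lies in $[\underline v,\bar v]$ between the smallest and largest means. With constants depending only on $\underline v$ and $\bar v$,
$$w_x\asymp\frac{(\mu_*-\mu_x)^{-2}}{\sum_{y\in S}(\mu_*-\mu_y)^{-2}},\qquad\frac{\kappa_0}{\kappa^*}\ge c\sqrt{\frac{\log(M-1)}{H(w)}}.$$

(c) For every $M\ge3$ and every choice of families, $\kappa_0(\mu)>\kappa^*(\mu)$ for almost every $\mu\in U$.

*Proof.* (a) Let $S=\{1,2\}$ and $s^2=\operatorname{Var}(Z_1-Z_2)$. Then $\kappa_0=s\phi(0)$. In (10), $\mathbb EZ_J=\mathbb E[(Z_1-Z_2)1_{\{J=1\}}]$. This is largest when $\{J=1\}$ is the upper tail of $Z_1-Z_2$ with probability $w_1$, so $\kappa^*=s\phi(z)$.

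(b) Each term of (3) is at most one. By (8), $\alpha_x^*\le C\alpha_*^*$, and hence $u_x^*-\mu_x\asymp\mu_*-\mu_x$. This gives the formula for $w_x$, as well as $\alpha_x^*(u_x^*-\mu_x)^2\asymp\Gamma^*$. Also, $\alpha_*^*(\mu_*-u_x^*)^2\le C\Gamma^*$ by (2). It follows from (5) that
$$\sigma^2:=\max_x\operatorname{Var}Z_x\le C\Gamma^*,\qquad\mathbb E(Z_x-Z_y)^2\ge c\Gamma^*\quad(x\ne y).$$
Sudakov's inequality states that $m$ centered jointly normal variables at mutual $L^2$ distance at least $d$ have expected maximum at least a universal constant times $d\sqrt{\log m}$ (Boucheron et al. 2013, Chapter 13). Thus $\kappa_0\ge c\sqrt{\Gamma^*\log(M-1)}$.

For $\kappa^*$, we use an entropy bound of the type in Russo and Zou (2016). Taking $b_x=-s^{-1}\log w_x$ with $s>0$ gives
$$L(b)\le\frac{H(w)}s+\frac1s\log\sum_xw_x\mathbb Ee^{-sZ_x}\le\frac{H(w)}s+\frac{s\sigma^2}2.$$
Optimizing over $s$ yields $\kappa^*\le\sigma\sqrt{2H(w)}$.

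(c) By Lemma 2, $\kappa_0=\kappa^*$ only if $p(0)=w$. Fix $x\in S$. The quantity $p_x(0)$ is a normal orthant probability, which is analytic in the nonsingular covariance matrix. So $p_x(0)-w_x$ is analytic in $\mu$ on the connected set $U$. For any other $y\in S$, we have $p_x(0)\le P(Z_x<Z_y)=1/2$. On the other hand, (b) shows that $w_x\to1$ as $\mu_x\uparrow\mu_*$. The analytic function is thus not identically zero, and its zero set has measure zero. ∎

By (b), $\kappa_0/\kappa^*$ tends to infinity whenever one suboptimal mean approaches the best while the others stay fixed. For equally spaced normal means with a common variance, $H(w)$ is bounded in $M$, so the ratio is at least of order $\sqrt{\log M}$.

## 5 NUMERICAL ILLUSTRATION

Consider three normal alternatives with a common variance and means $(\mu_*,\mu_1,\mu_2)=(0,-1,-d)$. The balance equations and multipliers reduce to
$$r_1^2+r_2^2=1,\qquad\frac{r_1}{1+r_1}=\frac{d^2r_2}{1+r_2},\qquad w_x=\frac{r_x(1+r_x)}{1+r_1+r_2}.$$
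Table 1 evaluates Theorem 6(a). Its entries are asymptotic constants computed from these formulas, not simulation results. Because the gap scales as $n^{-1/2}$, the last column is the factor by which BOLD's budget must grow to match the leading term of BOLDER's gap.

Table 1: The cost of exact balancing.

| $d$ | $\alpha^*$ | $w_2$ | $\kappa_0/\kappa^*$ | $(\kappa_0/\kappa^*)^2$ |
|---|---|---|---|---|
| 1.5 | (0.447, 0.429, 0.124) | 0.159 | 1.65 | 2.7 |
| 2 | (0.469, 0.464, 0.067) | 0.076 | 2.79 | 7.8 |
| 3 | (0.486, 0.485, 0.029) | 0.030 | 5.82 | 34 |
| 5 | (0.495, 0.495, 0.010) | 0.010 | 14.6 | 210 |

When $d=3$, the worst alternative needs under 3% of the budget. Under BOLD, it is nevertheless the true bottleneck with limiting probability $1/2$. BOLDER lowers that probability to $0.03$ by moving only $O(\sqrt n)$ samples.

## 6 CONCLUSION

The balance equations describe the optimal allocation, but imposing them on the estimates is almost never the most efficient way to approach the optimal value. The estimated exponents should be offset so that each alternative is the bottleneck with probability equal to its Lagrange multiplier. One additional randomized step lets BOLD learn these offsets and attain the best possible constant, with the same limiting allocation and no tuning. Finite-budget guarantees, and families with additional unknown parameters, remain open.
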